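# A Short Proof that k-Term DNF Formulas Can Be Learned Fast with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Blum and Rudich that $k$-term DNF formulas on $n$ variables can be learned exactly, from membership and equivalence queries with DNF hypotheses, in expected time $O(n\cdot k^{O(k)})$. The proof gives the stronger bound $O(k4^k n)$, with an expected $O(2^k)$ equivalence queries. The learner does not look for the terms of the target. It collects prime implicants, of which there are fewer than $2^k$, and it finds each one in a single pass over the variables. The argument is elementary and self-contained.

## 1 Introduction

The classical algorithms for learning a $k$-term DNF formula on $n$ variables take time about $n^k$. Blum and Rudich [6] showed that membership queries make the dependence on $n$ linear. Their randomized algorithm uses DNF hypotheses. In expectation it makes $O(n\cdot 2^{O(k)})$ membership queries and $O(k^{O(k)})$ equivalence queries, and it takes time $O(n\cdot k^{O(k)})$. The journal version [7] lowers the time to $n\cdot 2^{O(k)}$. The work in [6] goes into recovering the actual terms of the target. One must find an example that satisfies a single term, gather candidates for the literals of that term which other terms hide, bound the number of candidates, and search through their subsets.

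Several other algorithms with running time $\mathrm{poly}(n,2^k)$ followed. Bshouty obtained one from his monotone theory [8], and another by running a learner for a smaller class recursively inside a decision tree [9]. Kushilevitz [11] reduced the problem to Angluin's algorithm for finite automata [3], and Beimel et al. [5] reduced it to learning multiplicity automata. These last two reductions are short, but a complete proof must include the automaton learner, and they give neither DNF hypotheses nor time linear in $n$. More recently, Alman, Nadimpalli, Patel and Servedio [2] reached time $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt k)}$, using threshold hypotheses and a much longer argument.

The algorithm given here uses DNF hypotheses with fewer than $2^k$ terms. In expectation it makes $O(k4^kn)$ membership queries and $O(2^k)$ equivalence queries, and it takes time $O(k4^kn)$. It therefore meets all three bounds of [6], and it is polynomial for $k=O(\log n)$. The proof consists of one counting argument and one sampling argument. It needs none of the four steps listed above, no recursion, and no learner for another class. (The separate bound of $4n+2$ queries in [6] for 2-term formulas is not treated here.)

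Most of the ingredients are old. Shrinking positive examples greedily to prime implicants goes back to Valiant [14] and Angluin [4], and Aizenstein and Pitt [1] showed that this strategy can take exponential time on general DNF. The count of prime implicants (Lemma 1) is due to Chandra and Markowsky [10], and its proof below is the known one; see also [12, 13]. Blum and Rudich observed that a random example exposes a non-implicant with probability at least $2^{-k}$, and our pass over the variables resembles their Random-sweep procedure. We also use the fact that a partial assignment matters only through the set of terms it has not falsified, which is the fact behind Kushilevitz's automaton. What is new, as far as I know, is the way these are combined, and in particular Theorem 3: one sample, of size independent of $n$, serves for all $n$ steps of the greedy rule.

### 1.1 Definitions

An *example* is a vector $x\in\{0,1\}^n$, whose $i$th bit $x[i]$ is the value of the variable $X_i$. Complementing that bit gives the example $\mathit{flip}(x,i)$. A *term* is a conjunction of literals on distinct variables. We treat it as a set and write $T-l$ for $T$ without the literal $l$. The empty term is true, and the empty disjunction is false.

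The target $F$ is a disjunction of at most $k$ terms, where $k\ge1$. An example is *positive* if it satisfies $F$ and *negative* if it does not. A term $P$ *implies* a formula if every example satisfying $P$ satisfies the formula. It is a *prime implicant* of $F$ if it implies $F$ and no term $P-l$ with $l\in P$ does.

A *membership query* on $x$ returns $F(x)$. An *equivalence query* on a formula $H$ returns "yes" if $H\equiv F$. Otherwise it returns an example on which the two differ, chosen by an adversary who may know everything that has happened so far. Asking a membership query on an example already in memory counts as one step. The linear time bound of [6] needs a convention of this kind too, since that algorithm asks at least $n$ queries of $n$ bits each. All other work is counted, including building examples and writing out hypotheses.

### 1.2 High-Level Structure of the Proof

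The learner turns each positive counterexample into a prime implicant that covers it, and adds this term to its hypothesis. By Lemma 1 this can happen fewer than $2^k$ times.

To find the prime implicant, we go through the literals of the counterexample and drop each one whose removal leaves a term implying $F$. Testing each of these $n$ implications on fresh random examples would take time at least quadratic in $n$. Instead we keep one small set of test examples and change at most one bit of each per step. The steps at which a test can err fall into at most $2^k$ groups, and an example that settles the first step of a group settles the whole group. A union bound over the groups then finishes the proof.

## 2 Preliminaries

We need two facts about prime implicants. The first is that there are few of them.

**Lemma 1** *$F$ has fewer than $2^k$ prime implicants.*

**Proof:** Let $P$ be a prime implicant, and choose a minimal set $A$ of terms of $F$ such that $P$ implies their disjunction $\bigvee A$. The set $A$ is nonempty, so there are fewer than $2^k$ possibilities for it. We show that $A$ determines $P$:
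$$P=\{\,l : l \text{ occurs in } A \text{ and } \bar l \text{ does not}\,\}.$$

Suppose $l\in P$. A term containing $\bar l$ is false whenever $P$ is true, so by minimality $\bar l$ does not occur in $A$. If $l$ did not occur either, then $\bigvee A$ would not depend on this variable, and $P-l$ would imply $F$. So $l$ occurs in $A$.

Conversely, suppose $l$ occurs in a term $T\in A$ and $\bar l$ does not occur in $A$. By minimality, some example satisfies $P$ and $T$ and no other term of $A$. Flip the bit that makes $l$ true. This falsifies $T$, and the other terms of $A$ stay false because none contains $\bar l$. The new example therefore fails to satisfy $P$, so $l\in P$. ■

The second fact is that a greedy rule finds one. Fix a positive example $x$, and let $l_i$ be the literal on $X_i$ that $x$ satisfies. Put $Q_0=\{l_1,\dots,l_n\}$, and for $i=1,\dots,n$ put
$$Q_i=\begin{cases}Q_{i-1}-l_i&\text{if this term implies }F,\\ Q_{i-1}&\text{otherwise.}\end{cases}$$
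Let $P(x)=Q_n$.

**Lemma 2** *Every $Q_i$ implies $F$, and $P(x)$ is a prime implicant satisfied by $x$.*

**Proof:** The only example satisfying $Q_0$ is $x$. So $Q_0$ is satisfied by $x$ and implies $F$, and each step preserves both properties. If $l_i\in P(x)$, then $Q_{i-1}-l_i$ does not imply $F$, so neither does its subset $P(x)-l_i$. ■

## 3 k-Term DNF

We first show how to compute $P(x)$ with membership queries, and then give the learning algorithm.

### 3.1 Turning a positive example into a prime implicant

Let $m=3k\cdot 2^k$.

**Procedure Shrink($x$):**

1. *Make $m$ copies $y_1,\dots,y_m$ of $x$. Draw independent uniform examples $r_1,\dots,r_m$. Let $T$ be the empty term.*
2. *For $i=1,\dots,n$, query $\mathit{flip}(y_j,i)$ for every $j$.*
   - *If any answer is negative, add $l_i$ to $T$.*
   - *Otherwise, set $y_j[i]:=r_j[i]$ for every $j$.*
3. *Output $T$.*

Each query is made by flipping one stored bit and then flipping it back. So the procedure makes $mn$ queries and takes time $O(mn)$.

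**Theorem 3** *For every positive example $x$, **Shrink**$(x)$ outputs $P(x)$ with probability at least $1-10^{-k}$.*

**Proof:** Write $P=P(x)$. For an example $z$, let
$$z^{(i)}=\big(z[1],\dots,z[i-1],\ 1-x[i],\ x[i+1],\dots,x[n]\big).$$
Call $z$ a *witness for $i$* if $z$ satisfies $P$ and $z^{(i)}$ is negative.

The term $Q_{i-1}$ consists of $l_i,\dots,l_n$ and the literals of $P$ with index below $i$. So, as $z$ ranges over the examples satisfying $P$, the example $z^{(i)}$ ranges over those that satisfy $Q_{i-1}-l_i$ but not $Q_{i-1}$. Since $Q_{i-1}$ implies $F$, the greedy rule keeps $l_i$ exactly when one of these is negative. That is,
$$l_i\in P\iff i\text{ has a witness.}\tag{1}$$

Let $z_j$ agree with $x$ on the variables of $P$ and with $r_j$ elsewhere. The term $P$ depends only on $F$ and $x$, so $z_1,\dots,z_m$ are independent and uniform among the examples satisfying $P$. Let $E$ be the event that every $i$ with $l_i\in P$ has a witness among $z_1,\dots,z_m$.

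If $E$ occurs, the output is $P$. Indeed, suppose the procedure has kept the same literals as the greedy rule before step $i$. Then $y_j$ agrees with $z_j$ below position $i$ and with $x$ from there on, so the queries of step $i$ are $z_1^{(i)},\dots,z_m^{(i)}$. By (1) and $E$, one of them is negative exactly when $l_i\in P$. So step $i$ is correct as well.

It remains to bound the probability of $E$. Let $A_i$ be the set of terms of $F$ with no literal falsified by the values $1-x[i],x[i+1],\dots,x[n]$ in positions $i,\dots,n$. For $z$ satisfying $P$,
$$z\text{ is a witness for }i\iff z\text{ falsifies each term of }A_i\text{ at some position below }i.\tag{2}$$

Suppose $l_i\in P$. Take a witness $w$ for $i$, and for each term of $A_i$ pick one position below $i$ at which $w$ falsifies it. Each $z_j$ agrees with $w$ on these at most $k$ positions with probability at least $2^{-k}$, since on the variables of $P$ agreement is automatic. When it does, $z_j$ is a witness for $i$ by (2). So the probability that no $z_j$ is a witness for $i$ is at most $(1-2^{-k})^m\le e^{-3k}$.

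Finally, group the indices $i$ with $l_i\in P$ according to the set $A_i$. There are at most $2^k$ groups. By (2), a witness for the smallest index of a group is a witness for every index of that group. Hence $E$ fails with probability at most $2^ke^{-3k}<10^{-k}$. ■

### 3.2 Collecting the prime implicants

**Algorithm Learn-k-term-DNF:** *Repeat the following phase until it halts.*

1. *Let $H$ be the empty disjunction.*
2. *Up to $2^k$ times, make an equivalence query on $H$.*
   - *If the answer is "yes", output $H$ and halt.*
   - *If the counterexample satisfies $H$, and so is negative, abandon the phase.*
   - *Otherwise the counterexample $x$ is positive. Add the term* **Shrink**$(x)$ *to $H$.*

**Theorem 4** *Algorithm **Learn-k-term-DNF** learns $F$ exactly, using DNF hypotheses with fewer than $2^k$ terms. In expectation it makes at most $\frac54\cdot2^k$ equivalence queries and at most $4k4^kn$ membership queries, and it takes time $O(k4^kn)$.*

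**Proof:** The algorithm halts only on the answer "yes", so its output is always correct. At most $2^k-1$ terms are added before the last equivalence query of a phase, which gives the bound on the hypotheses.

A phase calls **Shrink** at most $2^k$ times, and each call tosses its coins after its input has been chosen. By Theorem 3, whatever happened in earlier phases, the probability that some call fails to return $P(x)$ is at most $2^k10^{-k}\le 1/5$.

Suppose no call in the phase fails. By Lemma 2, $H$ is then always a disjunction of prime implicants, so no counterexample is negative. Each added term is new, because it is satisfied by a counterexample that did not satisfy $H$. By Lemma 1, fewer than $2^k$ terms can be added. One of the $2^k$ equivalence queries is therefore answered "yes".

So each phase halts with probability at least $4/5$, and the expected number of phases is at most $5/4$. A phase makes at most $2^k$ equivalence queries and at most $2^kmn=3k4^kn$ membership queries. It spends time $O(k4^kn)$ in **Shrink**, and time $O(4^kn)$ writing and evaluating hypotheses. ■

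**Remark:** The learner need not know $k$. It can run its $t$th phase with $t$ in place of $k$, at cost $O(t4^tn)$. The phases with $t<k$ cost $O(k4^kn)$ in total. Every later phase halts with probability at least $4/5$, so their expected total cost is $O\big(\sum_{s\ge0}5^{-s}(k+s)4^{k+s}n\big)=O(k4^kn)$.
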